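# Online Prediction with a Temperature for Every Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of mistakes that an online vertex classifier makes *inside each cluster* of a graph. For a uniformly labeled cluster with $b$ boundary edges, edge connectivity $\kappa\le b$ and atomic number $N$, Herbster, Pasteris and Ghosh proved the bound $O(b(1+b-\kappa)\log N)$ for prediction at zero temperature. We show that the quadratic term is inherent in their strategies, and we remove it by lowering the temperature only until the prediction becomes confident. On every graph, and in all clusters at once, this rule matches up to a universal constant every concave mistake bound attainable on the cluster in isolation. Running the rule on packings of trees gives a deterministic polynomial-time algorithm with the per-cluster bound $O(1+\frac b\kappa\log(2+\frac{\kappa N}b))$, where $N$ is now taken at connectivity level $2b$. This bound is optimal in all three parameters. A variant keeps the original level and implies every case of the earlier theorem.

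## 1 Introduction

A graph built from data is seldom homogeneous. It may contain dense communities, long thin regions and a sparse background. A mistake bound in terms of the total cutsize must allow the whole cut to fall in the hardest of these regions, and it does not say where the mistakes occur. A *per-cluster* bound limits the mistakes in each region using only that region and its boundary.

Herbster, Pasteris and Ghosh [1] proved such a bound for the Ising model at zero temperature (`0-Ising`) and for an efficient surrogate (`longest-path`). Let $C$ be a uniformly labeled cluster with $b$ boundary edges, connectivity $\kappa$ and diameter $D$. Its *atomic number* $\mathcal N_k(C)$ is the least number of $k$-edge-connected parts into which it can be partitioned. Theorems 4 and 10 of [1] bound the mistakes in $C$ by

$$
\begin{cases}O(1)&\kappa>b\\ O\big(b(1+b-\kappa)\log \mathcal N_{b+1}(C)\big)&\kappa\le b\\ O(b\log D)&C\text{ is a tree.}\end{cases}\tag{1}
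$$

We improve on (1) in three ways.

1. A polynomial-time algorithm replaces the factor $1+b-\kappa$ by $\sum_{k=\kappa}^b1/k$ and retains the other two cases (Theorem 7a).
2. If the connectivity threshold is moved from $b+1$ to $2b$, the whole factor $b(1+b-\kappa)$ becomes $b/\kappa$ (Theorem 7b). The resulting bound is optimal, and no deterministic learner achieves it with the original threshold (Propositions 8 and 10).
3. With computation set aside, a single strategy is within a constant factor, in every cluster, of every concave bound attainable by a learner designed for that cluster alone (Theorem 5).

None of these upper bounds requires the cluster to be uniformly labeled.

The rest of this section defines the prediction rule and reviews earlier work. Section 2 introduces our main tool, bond percolation. Section 3 states the mistake bounds and compares them with known ones. The longer proofs are in the appendices.

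**Cooling the Ising model.** Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. The *cutsize* $\phi_G(x)$ of a labeling $x\in\{0,1\}^V$ is the number of edges whose ends disagree. The Ising distribution at inverse temperature $\beta$ is $\mu_\beta(x)\propto e^{-\beta\phi_G(x)}$. Put

$$\beta_i:=2^i\ln(1+1/m),\qquad i=0,\dots,I,$$

where $I$ is the least index with $\beta_I\ge2\ln(4m)$.

> **Strategy** `cooling`. Given a vertex $v$, find the least $i$ at which some label of $v$ has probability at least $3/4$ under $\mu_{\beta_i}$ conditioned on the labels seen so far. Predict that label. If there is no such $i$, predict $0$.

The strategy has no tunable parameter and is not told the clusters.

**Graph labeling in the mistake bound model.** We use Littlestone's model [2]. The learner knows $G$ but not the true labeling $u$. Vertices are queried in an adversarial order, each at most once, and each label is revealed after it is predicted. We write $M(C)$ for the number of mistakes on vertices of $C$.

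Laplacian and $p$-seminorm methods give bounds in terms of resistance diameters and covers [3, 4, 5]. Reductions to paths and trees handle large diameters [6, 7]. An optimal algorithm is known for trees [8], and random spanning trees give expected bounds in terms of the resistance-weighted cutsize [9]. These results bound the total $M(V)$. Simultaneous guarantees on overlapping groups are studied through sleeping experts [10], but the generic overhead depends on the logarithm of the number of groups, which here is $n$. The closest work to ours is [1].

## 2 Preliminaries

We identify a nonempty set $C\subseteq V$ with the subgraph it induces. We write $\partial C$ for the set of edges with exactly one end in $C$, $D(C)$ for the diameter, and $\kappa(C)$ for the edge connectivity, which is infinite for a single vertex. Logarithms written $\log$ are binary. Our bounds depend on the labeling only through

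$$b(C):=|\partial C|+\phi_C(u).$$

If $C$ is uniformly labeled then $b(C)=|\partial C|$. In general, each of the two *label classes* $U=\{v\in C:u_v=y\}$ is uniformly labeled and satisfies $|\partial U|\le b(C)$.

A *$k$-block* is a maximal vertex set inducing a $k$-edge-connected subgraph of $G$. These are the strong components of Benczúr and Karger [11]. The $k$-blocks partition $V$, and the partition is refined as $k$ grows. Every $k$-edge-connected subgraph lies in one $k$-block, so at most $\mathcal N_k(C)$ of them meet $C$.

By the theorem of Nash-Williams and Tutte [12], a $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees. Doubling the edges of a $k$-block therefore gives a *packing*: $k$ spanning trees of the block such that each edge is in at most two of them.

### 2.1 Percolation

In *percolation at rate $\rho$* on a graph $H$, each edge is independently closed with probability $e^{-\rho}$ and open otherwise. Let $c_H(T;\rho)$ be the expected number of open components that meet the vertex set $T$. This quantity is at most $|T|$, and it cannot increase when $\rho$ or $H$ grows.

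We use two standard facts about the Ising model [13, Chapters 1–3].

**(F1)** By the FKG inequality, $\mu_\beta(x_v=1\mid x\equiv0\text{ on }P_0,\ x\equiv1\text{ on }P_1)$ is nondecreasing in the set $P_1$ and nonincreasing in the set $P_0$.

**(F2)** By the Edwards–Sokal coupling, $\mu_\beta$ is obtained by giving independent fair labels to the components of a random edge set. This edge set has the random-cluster law with $p=1-e^{-\beta}$ and $q=2$. It stochastically dominates percolation in which edges are closed with probability $2/(e^\beta+1)$.

Since $2/(e^\beta+1)\le e^{-\beta/2}$, the edge set in (F2) dominates percolation at rate $\beta/2$. Jensen's inequality then gives

$$\mu_\beta(x\equiv1\text{ on }T)\ge2^{-c_G(T;\beta/2)}.\tag2$$

**Definition 1.** *Let $\rho>0$ and $F\ge1$. A vertex set $U$ is $(\rho,F)$-percolating in $H$ if $c_H(T;\rho)\le|T|/4+F$ for every $T\subseteq U$.*

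The property passes to subsets of $U$ and to supergraphs of $H$. The next theorem shows that any good learner certifies it.

**Theorem 2** (Proof in Appendix A). *Let $\rho>0$ and $F\ge1$. Suppose a deterministic learner on $H$ makes at most $\rho\phi_H(x)+F$ mistakes for every labeling $x$ and every query order. Then $V(H)$ is $(16\rho,4F)$-percolating in $H$.*

## 3 Mistake Bounds Analysis

Section 3.1 shows that `cooling` makes few mistakes in any percolating set. Section 3.2 obtains an efficient strategy by applying `cooling` to trees at each level of connectivity. Section 3.3 sums over the levels and gives lower bounds.

### 3.1 Per-cluster mistake bounds for `cooling`

The analysis rests on two observations about a uniformly labeled set $U$. At every $\beta$, the model is confident and wrong only $O(\beta|\partial U|)$ times in $U$. Once $\beta$ is large enough for $U$ to percolate, the model is also rarely undecided there. The costs of the smaller values of $\beta$ form a geometric series, so each cluster pays only for its own temperature.

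**Theorem 3** (Proof in Appendix B). *If $U$ is uniformly labeled and $(\rho,F)$-percolating in $G$, then* `cooling` *satisfies $M(U)\le84\rho|\partial U|+28F$.*

**Corollary 4.** *If $U$ is uniformly labeled and is covered by $F\ge1$ balls of radius $s\ge1$ in $G$, then* `cooling` *satisfies $M(U)\le84|\partial U|\ln(4s)+28F$.*

*Proof.* At rate $\ln(4s)$, each vertex is joined to the center of its ball with probability at least $3/4$. Hence $U$ is $(\ln(4s),F)$-percolating. ∎

Theorems 2 and 3 together give our first main result.

**Theorem 5.** *Let $C\subseteq V$, and let $f:[0,\infty)\to[1,\infty)$ be concave and nondecreasing. Suppose that some deterministic learner, playing on the graph $C$ alone, makes at most $f(\phi_C(x))$ mistakes for every labeling $x$ of $C$ and every query order. Then* `cooling`*, playing on $G$, satisfies*

$$M(C)\le3000\,f(b(C)).$$

*Proof.* Let $b=b(C)$. If $b=0$, then $C=V$ is uniformly labeled and $M(C)\le1$ by Lemma 12. Otherwise $f(z)\le zf(b)/b+f(b)$ for all $z\ge0$. By Theorem 2, each label class of $C$ is $(16f(b)/b,4f(b))$-percolating in $C$, and hence in $G$. By Theorem 3, each class receives at most $(84\cdot16+28\cdot4)f(b)=1456f(b)$ mistakes. ∎

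A randomized competitor with expected bound $f$ costs another factor of two, because predicting its likelier output gives a deterministic learner with bound $2f$.

### 3.2 An efficient strategy

Ising marginals are easy to compute on trees. Prediction through spanning trees goes back to [6–9]. We use packings, since a cut of size $b$ crosses only $O(b/k)$ edges of an average tree in the packing of a $k$-block. Karger [14] used this observation to compute minimum cuts.

Fix a set of *levels* $\Lambda$, either $\Lambda_1=\{1,2,3,\dots\}$ or $\Lambda_2=\{1,2,4,\dots\}$. Write $k^+$ for the successor of $k$ in $\Lambda$. The *children* of a $k$-block are the $k^+$-blocks it contains.

> **Strategy** `layered`$(\Lambda)$.
>
> **Initialization.** For each $k\in\Lambda$ and each $k$-block $X$ with at least two children, take a packing $T_1,\dots,T_k$ of $X$. Form $T_i^+$ from $T_i$ by attaching, for each child $Y$, a new leaf $\ell_Y$ to some vertex of $Y$. Form $\widehat T_i$ by taking the minimal subtree of $T_i^+$ that contains the new leaves and suppressing its vertices of degree two. Start a copy of `cooling` on each $\widehat T_i$.
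>
> **Prediction.** On the first trial predict $0$. On a later query $v$, the *level* of the trial is the largest $k\in\Lambda$ for which the $k$-block $X$ of $v$ contains an earlier query. Let $Y$ be the child of $X$ containing $v$. Predict by a majority vote of the $k$ copies belonging to $(k,X)$ on the leaf $\ell_Y$, with ties going to $0$.
>
> **Update.** At every level, if $v$ is the first query in a child $Y$, give the example $(\ell_Y,u_v)$ to the copies belonging to its parent.

**Theorem 6** (Proof in Appendix C). *For every $C\subseteq V$ with $b=b(C)\ge1$ and every $k_0\in\Lambda$, the strategy* `layered`$(\Lambda)$ *satisfies*

$$M(C)\le\mathcal N_{k_0}(C)+O\Bigg(\sum_{k\in\Lambda,\ k_0\le k\le b}\frac bk\log\Big(2+\frac{k\,\mathcal N_{k^+}(C)}b\Big)\Bigg).$$

### 3.3 Global analysis and optimality

Choosing $k_0$ near the connectivity of the cluster gives our second main result.

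**Theorem 7** (Proof in Appendix C). *Let $C$ be connected, with $b=b(C)\ge1$ and $\kappa=\kappa(C)$.*

*(a) The strategy* `layered`$(\Lambda_1)$ *makes at most one mistake in $C$ if $\kappa>b$. Otherwise*

$$M(C)=O\Big(b\Big(\sum_{k=\kappa}^b\frac1k\Big)\log\mathcal N_{b+1}(C)\Big).$$

*(b) The strategy* `layered`$(\Lambda_2)$ *makes at most one mistake in $C$ if $\kappa\ge2b$. Otherwise*

$$M(C)=O\Big(\frac b\kappa\log\Big(2+\frac{\kappa\,\mathcal N_{2b}(C)}b\Big)\Big).$$

*(c) If $C$ is a tree, both strategies satisfy $M(C)=O(b\log(2+D(C)))$.*

The bounds hold for all clusters simultaneously, so they may be summed over any cover of $G$ chosen in hindsight. Since

$$\sum_{k=\kappa}^b\frac1k\le\min\Big\{\frac{1+b-\kappa}\kappa,\ 1+\ln\frac b\kappa\Big\},$$

parts (a) and (c) imply all of (1), and improve its middle case by a factor of at least $\kappa$.

The next three propositions are proved in Appendix D. The first shows that part (b) is optimal.

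**Proposition 8.** *Let $\kappa,r,s$ be positive integers, $b=r\kappa$ and $N=r2^s$. There is a graph on which every randomized learner can be forced to make $\frac b{4\kappa}\log\frac{\kappa N}b$ expected mistakes in a uniformly labeled cluster $C$ with $|\partial C|=b$, $\kappa(C)\ge\kappa$ and $\mathcal N_{2b}(C)\le N$.*

The second shows that a sharper analysis of the zero-temperature strategies could not have given Theorem 7.

**Proposition 9.** *For all positive integers $b,s$ there is a graph with a connected, uniformly labeled cluster $C$, with $|\partial C|=b$ and $|C|\le b^23^s$, in which both* `0-Ising` *and* `longest-path` *can be forced to make $sb(b+1)/2$ mistakes.*

When $3^s\ge b$ this is $\Omega(b^2\log|C|)$, whereas part (b) gives $O(b\log|C|)$.

The third shows that no deterministic learner combines the threshold of (a) with the rate of (b).

**Proposition 10.** *For every $K\ge2$ there is a graph with the following property. Suppose a deterministic learner makes at most $a$ mistakes in every uniformly labeled cluster with $\kappa(C)>|\partial C|$. Then it can be forced to make $\lfloor K^{1/(a+1)}\rfloor-1$ mistakes in a uniformly labeled cluster for which the bound in (b) is $O(\log K)$.*

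**Computational complexity.** Fewer than $n$ pairs $(k,X)$ have two or more children. Their blocks and packings can be found in deterministic polynomial time by minimum cuts and matroid union. A prediction uses $k$ trees with $O(|X|)$ vertices each, at $O(\log n)$ temperatures, and $k|X|\le2m$. By dynamic programming, a trial of `layered` therefore takes $O(m\log n)$ arithmetic operations. The numbers $e^{\beta_i}$ are rationals of polynomial length, so the computation can be exact.

We make no efficiency claim for `cooling` on general graphs. Approximating the ferromagnetic Ising partition function with mixed fields is #BIS-hard [15].

**Discussion.** Section 3.1 converts global statements about a cluster into local guarantees for `cooling`. Here are three examples for a connected cluster $C$ with at least two vertices and $b=b(C)\ge1$.

- *Diameter.* Corollary 4 gives $M(C)=O(b\log(2+D(C)))$. In (1) this requires $C$ to be a tree.
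- *Resistance.* The graph perceptron makes $O(1+\phi R)$ mistakes on a graph of resistance diameter $R$ [3]. Theorem 5 gives $M(C)=O(1+bR(C))$, with each cluster paying for its own resistance diameter.
- *Isoperimetry.* Let $\psi(s)$ be the least boundary, within $C$, of a set $S$ with $s\le|S|\le\min(2s,|C|/2)$. Put $\Sigma=\sum_j1/\psi(2^j)$, summed over $1\le2^j\le|C|/2$. By [16, Theorem 1.1], percolation on $C$ at rate $\rho=2500\Sigma$ joins any two vertices with probability at least $1-e^{-\rho\kappa(C)/2}$. Since $\Sigma\kappa(C)\ge1$, the set $C$ is $(\rho,1)$-percolating. Theorem 3 gives $M(C)=O(1+b\Sigma)$.

To compare the efficient strategy with earlier bounds, take two chains of $q^2$ cliques, each clique of size $2q+3$. Join consecutive cliques by matchings of size $q$, and join the two chains by one edge at every $q$-th position. Attach a path of $q$ vertices to the first chain. Label that chain and the path $1$, and the other chain $0$.

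On the cover by the two chains and the path, Theorem 7b gives $O(\log q)$ mistakes in total, while (1) gives $O(q\log q)$. Each cut edge has effective resistance at least $1/2$, as one sees by shorting each clique and, on each side, everything from the next cut edge onward. The resistance-weighted cutsize used in [9] is therefore at least $q/2$. Finally, any guarantee valid for all labelings of cutsize at most $q$ is $\Omega(q)$, since these include arbitrary labelings of the path.

Two limitations remain. Theorem 5 compares only with concave bounds, so it does not capture threshold effects such as the one-mistake cases of Theorem 7. Also, `layered` is shown to be optimal in the parameters $(b,\kappa,N)$, not for each individual cluster. We leave open whether the guarantee of Theorem 5 is attainable in polynomial time.

# Technical Appendices

## A Learnable graphs percolate (proof of Theorem 2)

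We use the learner to find a closed cut from a short bit string. The argument combines the view of mistakes as counterexamples [2] with an encoding in the spirit of Kleitman and Winston [17]. A smallest closed cut is also the starting point of the Peierls argument in [16].

Let $\mathcal A$ be the learner and put $\lambda=16\rho$. Fix $T\subseteq V(H)$, together with orders on $T$ and on $E(H)$. Let $\omega$ be percolation at rate $\lambda$.

At any moment, the *hypothesis* $h$ of $\mathcal A$ gives each presented vertex its presented label. It gives every other vertex the label that $\mathcal A$ would predict if that vertex came next.

**The exploration.** Given $y\in\{0,1\}^T$ and $\sigma\in\{0,1\}^j$, first present $T$ to $\mathcal A$ with labels $y$. Then repeat the following steps.

1. Take the first unexamined edge cut by the current $h$. Stop if there is none.
2. Examine its state in $\omega$. If it is closed, return to step 1.
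3. If it is open, read the next bit $s$ of $\sigma$, stopping if none remains. Exactly one end $v$ of the edge has $h_v\ne s$. Stop if $v$ has been presented. Otherwise present $(v,s)$, and then present the other end with label $s$ unless it has already been presented.

Let $Z(y,\sigma)$ be the number of closed edges examined.

Fix $y$ and $\sigma$. Each newly examined edge is closed with probability $e^{-\lambda}$, independently of the past, and the exploration stops no later than the $(j+1)$-th open edge. Hence $\lambda Z(y,\sigma)$ is stochastically dominated by a sum of $j+1$ independent exponential variables of mean one. It follows that $\mathbb E\,e^{\lambda Z(y,\sigma)/2}\le2^{j+1}$. Therefore

$$W(\omega):=\sum_{y\in\{0,1\}^T}\ \sum_{j\ge0}\ \sum_{\sigma\in\{0,1\}^j}2^{-|T|}\,8^{-j}\,e^{\lambda Z(y,\sigma)/2}\quad\text{satisfies}\quad\mathbb EW\le4.\tag3$$

**A small closed cut.** Now give the open components of $\omega$ independent fair labels, and let $y$ be the resulting labeling of $T$. Call a labeling of $H$ *admissible* if it extends $y$ and cuts no open edge. Such labelings exist. Let $x$ be one of least cutsize.

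Run the exploration, supplying at each open edge the common $x$-label of its ends. Let $\sigma$ be the string supplied and $j$ its length. Every presented label agrees with $x$. Thus the end $v$ in step 3 has never been presented, and presenting it causes a mistake. Consequently $j\le\rho\phi_H(x)+F$, and the exploration for $(y,\sigma)$ ends in step 1.

Every edge cut by the final hypothesis $h$ has been examined. None of them is open, because both ends of an examined open edge have been presented with the same label. So $h$ is admissible, and

$$\phi_H(x)\le\phi_H(h)\le Z(y,\sigma).$$

Keeping only the term $(y,\sigma)$ of $W$ gives

$$8\rho\,\phi_H(x)\le\ln W+\big(|T|+3F+3\rho\,\phi_H(x)\big)\ln2.$$

Take expectations, using (3), Jensen's inequality and $8-3\ln2\ge8\ln2$. We obtain

$$\rho\,\mathbb E\phi_H(x)\le(2+|T|+3F)/8.$$

**Counting components.** Consider the initial presentation of $T$. Conditionally on $\omega$, the first vertex presented from each open component has a fresh fair label. So $\mathcal A$ makes at least $c_H(T;\lambda)/2$ mistakes on $T$ in expectation. It always makes at most $\rho\phi_H(x)+F$. Hence

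$$c_H(T;\lambda)\le\frac{2+|T|+3F}4+2F\le\frac{|T|}4+4F.\qquad\blacksquare$$

## B Analysis of `cooling` (proof of Theorem 3)

For a queried vertex $v$, let $p_\beta(v)$ be the conditional probability under $\mu_\beta$ of its true label at the time of the query. The first step below gives the whole exterior the opposing label, as in the proof of [1, Theorem 4].

**Lemma 11.** *Let $U$ be uniformly labeled, and let $T\subseteq U$ be any set of queried vertices. For every $\beta>0$,*

$$\sum_{v\in T}\ln\frac1{p_\beta(v)}\le2\beta|\partial U|+c_G(T;\beta/2)\ln2.$$

*Proof.* By symmetry assume that $U$ is labeled $1$. List $T$ as $v_1,\dots,v_r$ in query order. When $v_t$ is queried, the observed ones include $v_1,\dots,v_{t-1}$ and the observed zeros lie outside $U$. By (F1),

$$p_\beta(v_t)\ge\mu_\beta\big(x_{v_t}=1\mid x_{v_1}=\dots=x_{v_{t-1}}=1,\ x\equiv0\text{ on }V\setminus U\big).$$

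Multiplying these inequalities gives

$$\prod_tp_\beta(v_t)\ge\mu_\beta(x\equiv1\text{ on }T\mid x\equiv0\text{ on }V\setminus U).$$

Given any labeling of $V\setminus U$, the law of $x$ on $U$ is the Ising law of the graph $U$, reweighted by a factor in $[e^{-\beta|\partial U|},1]$ and normalized. Any two such conditional laws are therefore within a factor $e^{2\beta|\partial U|}$ of each other. Averaging over the exterior labeling shows that the product is at least $e^{-2\beta|\partial U|}\mu_\beta(x\equiv1\text{ on }T)$. Now apply (2). ∎

*Proof of Theorem 3.* Write $b=|\partial U|$. At rate $\ln(4m)$, all edges are open with probability at least $3/4$, so $V$ is $(\ln(4m),1)$-percolating. We may therefore assume $\rho\le\ln(4m)$.

Let $i$ be the least index with $\beta_i\ge2\rho$. Then $\beta_i\le\max(4\rho,1/m)$, so $\beta_ib\le4\rho b+1$. Define the following sets of queried vertices:

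$$T=\{v\in U:p_{\beta_i}(v)<3/4\},\qquad T_j=\{v\in U:p_{\beta_j}(v)\le1/4\}\quad(j<i).$$

If a mistake is made at $v\in U\setminus T$, the strategy must have stopped at some $j<i$ with the wrong label. So every mistake in $U$ lies in $T$ or in some $T_j$.

Lemma 11 and the bound $c_G(T_j;\beta_j/2)\le|T_j|$ give

$$|T_j|\ln4\le2\beta_jb+|T_j|\ln2.$$

Thus $|T_j|\le3\beta_jb$, and $\sum_{j<i}|T_j|\le3\beta_ib$.

Since $\beta_i/2\ge\rho$, Lemma 11 and Definition 1 give

$$|T|\ln\tfrac43\le2\beta_ib+(|T|/4+F)\ln2.$$

As $\ln\frac43-\frac14\ln2>\frac19$, we get $|T|\le18\beta_ib+7F$. Altogether

$$M(U)\le21\beta_ib+7F\le84\rho b+28F.\qquad\blacksquare$$

**Lemma 12.** *If at least one label has been seen and all seen labels equal $y$, then* `cooling` *predicts $y$.*

*Proof.* Let $v$ be the query and $w$ an earlier one. By (F1), the conditional probability of $y$ is at least $\mu_\beta(x_v=y\mid x_w=y)$. By (F2), this equals $(1+\pi)/2$, where $\pi$ is the probability that $v$ and $w$ are joined in the random edge set. So the other label never reaches $3/4$. At $\beta_I$ we have $\pi\ge3/4$, so $y$ does. ∎

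## C Analysis of `layered` (proofs of Theorems 6 and 7)

Put $g(a,N)=a\log(2+N/a)$. This function is increasing in both arguments, concave, and homogeneous of degree one. In particular it is superadditive.

### C.1 Proof of Theorem 6

On the first trial, and on every trial of level below $k_0$, the query is the first in its $k_0$-block. At most $\mathcal N_{k_0}(C)$ such queries lie in $C$.

Fix a label class $U$ of $C$, with label $y$, and fix a level $k$. It suffices to show that the number of level-$k$ mistakes in $U$ is zero if $k>b$, and is $O(g(b/k,\mathcal N_{k^+}(C)))$ otherwise.

Let $X$ be a $k$-block that meets $U$ and has at least two children. Let $b_X$ be the number of edges of $\partial U$ inside $X$, and let $N_X$ be the number of children that meet $U$. Then

$$\sum_Xb_X\le b,\qquad\sum_XN_X\le\mathcal N_{k^+}(C).\tag4$$

Whenever the copies belonging to $(k,X)$ vote, they have already received an example. If $X\subseteq U$, all their examples have label $y$, and the vote is correct by Lemma 12. So suppose $X\not\subseteq U$. Then $b_X\ge k$, because $X$ is $k$-edge-connected. This settles the case $k>b$.

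**Transferring $U$ to the trees.** In $T_i^+$, *mark* the vertices of $X\cap U$. Mark a leaf $\ell_Y$ if the first query in $Y$ lies in $U$. If $Y$ is never queried, mark $\ell_Y$ exactly when its neighbor is marked. At most $N_X$ of the new leaves are marked.

Let $a_i\ge1$ be the number of edges of $T_i^+$ with exactly one marked end. The edge at $\ell_Y$ can be such an edge only if $U$ splits $Y$. A split child contains more than $k$ edges of $\partial U$, so at most $b_X/k$ children are split. Each edge of $X$ lies in at most two of the trees. Hence

$$\sum_{i=1}^ka_i\le2b_X+k\cdot\frac{b_X}k=3b_X.\tag5$$

Let $\widehat U_i$ be the set of marked vertices that survive in $\widehat T_i$. Every example given in $\widehat U_i$ has label $y$. The labels of vertices never presented are immaterial, so we may regard $\widehat U_i$ as uniformly labeled.

The edges of $\widehat T_i$ correspond to edge-disjoint paths of $T_i^+$, so $|\partial\widehat U_i|\le a_i$. It follows that $\widehat U_i$ has at most $a_i$ components.

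**Mistakes of one copy.** Assume $\widehat U_i$ is nonempty, since otherwise there is nothing to count. All vertices of $\widehat T_i$ other than the new leaves have degree at least three. Summing degrees over the forest $\widehat U_i$ gives

$$3|\widehat U_i|-2N_X\le2|\widehat U_i|+a_i,\qquad\text{so}\qquad|\widehat U_i|\le2N_X+a_i.$$

For any integer $s\ge1$, a tree with $t$ vertices is covered by at most $1+t/s$ balls of radius $s$. Indeed, take as centers a root and the smallest class of depths modulo $s$. With $s=\lceil|\widehat U_i|/a_i\rceil\le2+2N_X/a_i$, we cover $\widehat U_i$ by at most $2a_i$ balls. By Corollary 4, the $i$-th copy errs $O(g(a_i,N_X))$ times in $\widehat U_i$.

**The vote.** A wrong vote requires at least $k/2$ wrong copies. By concavity and (5), the number of level-$k$ mistakes in $U\cap X$ is at most

$$\frac2k\sum_{i=1}^kO\big(g(a_i,N_X)\big)=O\big(g(b_X/k,N_X)\big).$$

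Summing over $X$, using superadditivity and (4), completes the proof. ∎

### C.2 Proof of Theorem 7

A single vertex receives at most one mistake, so assume $|C|\ge2$.

**(a)** Apply Theorem 6 with $k_0=\kappa$, so that $\mathcal N_{k_0}(C)=1$. If $\kappa>b$, the sum is empty. Otherwise $\mathcal N_{b+1}(C)\ge2$, and every logarithm in the sum is $O(\log\mathcal N_{b+1}(C))$.

**(b)** Let $k_0$ be the largest power of two not exceeding $\kappa$. Then $\mathcal N_{k_0}(C)=1$ and $k_0>\kappa/2$. If $\kappa\ge2b$, the sum is empty. Otherwise put $N=\mathcal N_{2b}(C)$. Every term has $k^+\le2b$, so the term with $k=2^ik_0$ is at most

$$2^{-i}\,\frac b{k_0}\Big(i+\log\Big(2+\frac{k_0N}b\Big)\Big).$$

Summing over $i\ge0$ gives the claim. The additive $1$ is absorbed because $b/\kappa>1/2$.

**(c)** Let $W$ be the union of the 3-blocks with more than one vertex, and put $A=W\cap C$. Every query in $C$ of level at least three lies in $A$. Each vertex of $A$ has at least three neighbors in $W$, and each of these lies in $A$ or outside $C$. Since $A$ induces a forest, $3|A|\le2|A|+|\partial C|$. These levels therefore contribute at most $b$ mistakes.

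For $k\in\{1,2\}$, repeat the argument of C.1 with a different cover. The marked vertices of $T_i^+$ form at most $a_i$ components. Each component is a single new leaf, or a subtree of $C$ with some new leaves attached, so its diameter is at most $D(C)+2$. Passing to $\widehat T_i$ does not increase distances between surviving vertices. Thus $\widehat U_i$ is covered by at most $a_i$ balls of radius $D(C)+2$.

By Corollary 4, the $i$-th copy errs $O(a_i\log(2+D(C)))$ times in $\widehat U_i$. By (4) and (5), the two levels contribute $O(b\log(2+D(C)))$ mistakes. The first trial contributes at most one more. ∎

## D Lower bounds (proofs of Propositions 8, 9 and 10)

*Proof of Proposition 8.* All cliques in the construction have $2b+1$ vertices. Join two hub cliques by $r$ chains, each with $2^s-1$ intermediate cliques. Link consecutive cliques by matchings of size $\kappa$.

Label the hubs $0$ and $1$. In each chain independently, let the label change at one of the $2^s$ links, chosen uniformly. Each of the two label classes has boundary $b$ and connectivity at least $\kappa$. Each consists of at most $N$ cliques, and these cliques are $2b$-edge-connected.

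Query each chain by binary search. The $rs$ answers are independent fair bits, so the learner makes $rs/2$ mistakes in expectation. For some labeling, one of the two classes receives at least $rs/4=\frac b{4\kappa}\log\frac{\kappa N}b$ expected mistakes. ∎

*Proof of Proposition 9.* Take vertices $h_0,\dots,h_b$, and join $h_{i-1}$ to $h_i$ by $i$ internally disjoint paths of length $3^s$. Label $h_b$ with $0$, and label the set $C$ of all other vertices with $1$. Reveal $h_b$ and $h_0$, and proceed in stages $i=1,\dots,b$.

During stage $i$, the vertex $h_{i-1}$ has been revealed, and no vertex from $h_i$ onward has been revealed except $h_b$. A consistent labeling must separate $h_{j-1}$ from $h_j$ for some $j\ge i$, at a cost of at least $j$. The consistent minimum cuts are therefore exactly the choices of one edge on each path from $h_{i-1}$ to $h_i$, beyond the last vertex of that path revealed to be $1$.

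Suppose that on one path the segment from that vertex to $h_i$ has length $3^t$, with $t\ge1$. Query the vertex at distance $3^{t-1}$ from $h_i$.

- The strategy `0-Ising` takes a majority over the minimum cuts. Two thirds of them label this vertex $0$.
- The strategy `longest-path` compares the longest paths, in the Picard–Queyranne graph of [1], between the query and the vertices forced to $0$ and to $1$, and predicts the side with the shorter one. Here the lengths are $3^{t-1}$ and $2\cdot3^{t-1}$ respectively.

Both strategies predict $0$ and err, and a segment of length $3^{t-1}$ remains. We thus force $s$ mistakes on each of the $i$ paths. If $i<b$, we then reveal $h_i$ and begin the next stage. The total is at least $s\sum_{i\le b}i$. ∎

*Proof of Proposition 10.* Take cliques $Q_0,\dots,Q_K$ with $4K+1$ vertices each. Join $Q_{i-1}$ to $Q_i$ by a matching of size $w_i=2K+1-i$. For $1\le i\le K$, let $u^i$ be $0$ on $L_i=Q_0\cup\dots\cup Q_{i-1}$ and $1$ on the remainder $R_i$.

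The $w_i$ are strictly decreasing, so $\kappa(L_i)>w_i=|\partial L_i|$. The learner therefore makes at most $a$ mistakes on vertices labeled $0$. The cluster $R_i$ has $K<b\le2K$, $K<\kappa\le4K$ and $\mathcal N_{2b}(R_i)\le K$. Its bound in Theorem 7b is thus $O(\log K)$.

We use the standard binomial recursion for two kinds of mistakes (compare [18]). We claim that if $\binom{p+q}p$ consecutive indices $i$ are consistent with the history, then the adversary can force either $p$ further mistakes on label $0$ or $q$ further mistakes on label $1$.

The claim is trivial if $p=0$ or $q=0$. Otherwise split the indices into the lowest $\binom{p+q-1}p$, ending at $j$, and the remaining $\binom{p+q-1}{p-1}$. Query a vertex of $Q_j$. Its label is $1$ for the lower indices and $0$ for the upper ones, so it has not been queried before. Contradict the prediction, and apply induction with $(p,q-1)$ if the answer was $1$, or with $(p-1,q)$ if it was $0$.

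Take $p=a+1$ and $q=\lfloor K^{1/p}\rfloor-1$. Then $\binom{p+q}p\le(q+1)^p\le K$. The learner cannot make $p$ mistakes on label $0$, so it makes $q$ mistakes in $R_i$ for some $i$. ∎
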